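# A Robust Minimax Theorem with Logarithmic Error for Almost Every Repeated Zero-Sum Game under Convex Payoff Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust von Neumann minimax equality says that a player who does not know the payoff matrix can hold his loss to the largest value of the game over the uncertainty set. It fails for general convex uncertainty sets. If the game is played a known number $T$ of times, with a fixed unknown matrix and observed actions, the gap is $O(1/\sqrt T)$, and this classical order can be attained. We prove that the gap is $O(\log T/T)$ for every compact convex uncertainty set and almost every nominal matrix, with a constant depending on the game. The same bound holds for the error term of the Aumann–Maschler theorem, for any finite number of states, every prior and almost every finite game. For full-dimensional ellipsoids, the gap is $O(1/T)$ for almost every nominal matrix. At a unique, nondegenerate, interior worst scenario, it equals $\kappa\log T/T+O(1/T)$ with an explicit $\kappa>0$, so the logarithm cannot be removed in general.

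**Key words.** Robust minimax theorem, payoff uncertainty, repeated games, proximal supergradients, generic convergence rates.

## 1 Introduction

Von Neumann's minimax theorem [17] assigns to every $(n\times m)$ matrix $M$ the value
$$\operatorname{val}M=\min_{x\in S^n}\max_{y\in S^m}x^\top My=\max_{y\in S^m}\min_{x\in S^n}x^\top My,$$
where $S^n$ is the probability simplex in $\mathbb R^n$. Player I chooses the row and pays Player II, who chooses the column.

Suppose that the matrix is $M(u)=M_0+\sum_{k=1}^qu_kM_k$, where the scenario $u$ is only known to lie in a nonempty compact convex set $\mathcal U\subseteq\mathbb R^q$. Write $f(u)=\operatorname{val}M(u)$. The robust counterpart of Player I's problem and the optimistic counterpart of Player II's problem have the values
$$V_1=\min_{x\in S^n}\max_{u\in\mathcal U}\max_{y\in S^m}x^\top M(u)y,\qquad \gamma=\max_{u\in\mathcal U}f(u).$$
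The equality $V_1=\gamma$ is the robust von Neumann minimax theorem of Jeyakumar, Li and Lee [11], a counterpart for games of the duality principle in [2]. They proved it under a concave-like condition, which they verified for four classes of uncertainty. They also showed that this condition is necessary if the equality is to survive all linear perturbations. Without it the equality can fail. For instance,
$$M(u)=\begin{pmatrix}1-u&0\\0&u\end{pmatrix},\qquad \mathcal U=[0,1],\tag{1.1}$$
gives $V_1=1/2$ and $\gamma=1/4$.

Repetition reduces the gap. Let the game be played $T$ times, with $T$ known and $u$ fixed. Player I observes the columns $j_1,j_2,\dots$ as they are played, but sees neither $u$ nor the payoffs. A strategy for him is a sequence of maps $x_t=x_t(j_1,\dots,j_{t-1})\in S^n$. The robust value of the average payoff is
$$V_T=\min_{(x_t)}\ \max_{u\in\mathcal U}\ \max_{j_1,\dots,j_T}\ \frac1T\sum_{t=1}^Tx_t^\top M(u)e_{j_t},\tag{1.2}$$
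where $e_j$ is the $j$th unit vector. Letting the players also condition on past rows does not change this number. The optimistic value is still $\gamma$. The arguments of Blackwell [3] and of Aumann and Maschler [1] give
$$0\le V_T-\gamma\le C/\sqrt T,$$
and an example of Zamir [18] shows that this order can be attained.

The aim of this paper is to show that this order is exceptional, whatever the shape of the uncertainty set. We prove four results.

1. For every compact convex uncertainty set and almost every nominal matrix $M_0$, we have $V_T-\gamma=O(\log T/T)$ (Theorem 3.1).
2. For every prior on finitely many states and almost every finite game, the error term of the Aumann–Maschler theorem is $O(\log T/T)$ (Theorem 3.2).
3. For every full-dimensional ellipsoid of matrices and almost every nominal matrix, we have $V_T-\gamma=O(1/T)$ (Theorem 3.3).
4. At a unique, nondegenerate, interior worst scenario, $V_T-\gamma=\kappa\log T/T+O(1/T)$ with an explicit $\kappa>0$ (Theorem 3.4). This can occur for an open set of nominal matrices, so the first result is sharp.

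The constants depend on the game. We make no claim about computing the strategies efficiently.

The closest earlier work on rates is [18], which gives examples and sufficient conditions for the orders $1/\sqrt T$, $\log T/T$ and $1/T$; see also [13, Chapter V]. From that theory we take the idea of paying for the variation of a martingale with the curvature of $f$. Further sufficient conditions for the orders $1/T$ and $1/\sqrt T$ are given in [12, 16]. We know of no earlier result that determines the rate for almost every game.

The difficulty is that $f$ need not be concave or smooth, its maximizer need not be unique, and $\mathcal U$ has no regularity beyond convexity. We therefore replace assumptions on $f$ by a proximal condition on the linear perturbations studied in [11]. Section 2 shows that this condition gives a logarithmic error, and Section 3 shows that it holds almost everywhere.

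## 2 A Robust Minimax Theorem under Repeated Play

In this section, we give a sufficient condition for the logarithmic rate.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf 1$ for a vector of ones, and $s^\pm=\max\{\pm s,0\}$. Constants $C$ may change from line to line. They depend on the game, but not on $T$ or on the points and processes under consideration. The notation $\alpha\lesssim\beta$ means $\alpha\le C\beta$.

We use Ky Fan's minimax theorem [8] in the following form. If $X$ is compact and convex, $Y$ is convex, and $F$ is continuous and convex in $x$ and concave in $y$, then $\min_X\sup_YF=\sup_Y\min_XF$.

**Theorem 2.1. (Logarithmic Robust Minimax Theorem)** *Let $\mathcal U$ be compact and convex and let $M(\cdot)$ be affine. Assume that there are $x^*\in S^n$ and $c>0$ such that*
$$\min_{x\in S^n}\{x^\top M(u)y+c\|x-x^*\|^2\}\le\gamma\qquad\forall u\in\mathcal U,\ y\in S^m.\tag{2.1}$$
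*Then there is a constant $C$ such that $0\le V_T-\gamma\le C\log(T+1)/T$ for all $T\ge1$.*

To compare (2.1) with the one-shot equality, let
$$\gamma(a)=\max_{u\in\mathcal U}\max_{y\in S^m}\min_{x\in S^n}\{x^\top M(u)y+a^\top x\},\qquad a\in\mathbb R^n.$$
The one-shot equality asks for a supergradient of this function at zero. Condition (2.1) asks only for a proximal supergradient.

**Proposition 2.1. (Characterization)** *Condition (2.1) is equivalent to*
$$\gamma(a)\le\gamma+a^\top x^*+\frac{\|a\|^2}{4c}\qquad\forall a\in\mathbb R^n.\tag{2.2}$$
*Moreover, $V_1=\gamma$ if and only if (2.2) holds without its quadratic term for some $x^*\in S^n$.*

*Proof.* Substitute $c\|x-x^*\|^2=\max_a\{a^\top(x-x^*)-\|a\|^2/(4c)\}$ in (2.1) and interchange the minimum and the maximum. This gives the first assertion.

Next, $V_1=\gamma$ means that some $x^*$ satisfies $x^{*\top}M(u)y\le\gamma$ for all $u,y$. This implies $\gamma(a)\le\gamma+a^\top x^*$. For the converse, take $a=-M(u)y$ and note that $\gamma(a)\ge0$. □

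The proof of Theorem 2.1 uses two lemmas. The first is the standard martingale description of repeated games with incomplete information (cf. [9, 13]).

A *play* consists of random columns $j_1,\dots,j_T$ and a $\mathcal U$-valued martingale $u_0,\dots,u_T$ for the filtration $\mathcal F_t=\sigma(j_1,\dots,j_t)$. For a play, put
$$y_t=\mathbb E[e_{j_t}\mid\mathcal F_{t-1}],\qquad \delta_t=u_t-u_{t-1},\qquad \pi_t=\min_{x\in S^n}x^\top\mathbb E[M(u_t)e_{j_t}\mid\mathcal F_{t-1}].$$

**Lemma 2.1.** *$TV_T$ is the supremum of $\mathbb E\sum_{t=1}^T\pi_t$ over all plays.*

*Proof.* The strategies in (1.2) form a finite product of simplices, and the payoff is affine in the strategy. By Ky Fan's theorem, $TV_T$ is the supremum, over finitely supported laws of $(u,j_1,\dots,j_T)$, of
$$\min_{(x_t)}\mathbb E\sum_tx_t^\top M(u)e_{j_t}.$$
Minimizing separately at each history gives $\mathbb E\sum_t\pi_t$, with $u_t=\mathbb E[u\mid\mathcal F_t]\in\mathcal U$. Every play arises in this way, by taking $u=u_T$. □

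The second lemma bounds the variation of a martingale on selected events. Negative values of the martingale are charged only on those events, which lets us treat degenerate worst scenarios. We use the function
$$\omega(r)=r-\log(1+r),\qquad \frac{r^2}{2(1+r)}\le\omega(r)\le\frac{r^2}{2+r}\quad(r\ge0).\tag{2.3}$$

**Lemma 2.2.** *For $b,\varepsilon>0$ there is a constant $C_{b,\varepsilon}$ such that every real martingale with $|\sigma_t|\le b$ and all events $A_1,\dots,A_T$ satisfy*
$$\mathbb E\sum_{t=1}^T1_{A_t}|\sigma_t-\sigma_{t-1}|\le\varepsilon\,\mathbb E\sum_{t=1}^T\big[(\sigma_{t-1}^+)^2+1_{A_t}\sigma_{t-1}^2\big]+C_{b,\varepsilon}\log(T+1).$$

*Proof.* By scaling, assume that $b=1$ and $\varepsilon\le1$. Let
$$\psi(s)=\begin{cases}-\log(1-s),&s\le0,\\ s+s^2/2,&s\ge0.\end{cases}$$
This function is increasing and $C^2$, with $\psi''(s)=(1+s^-)^{-2}$. Put $\theta=\varepsilon^2/5$, $\lambda_t=\sqrt{1+\theta(T-t)}$, $d_t=\sigma_t-\sigma_{t-1}$ and $\rho_t=\sigma_{t-1}^-+1/\lambda_t\le2$. Define
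$$B_t=\psi(\lambda_t\sigma_t)-\psi(\lambda_t\sigma_{t-1})-\lambda_t\psi'(\lambda_t\sigma_{t-1})d_t.$$

The second derivative of $s\mapsto\psi(\lambda_ts)$ is at least $(\rho_t+|s-\sigma_{t-1}|)^{-2}$. Integrating twice gives $B_t\ge\omega(|d_t|/\rho_t)$. By (2.3), $|d_t|\le\rho_t(2B_t+\sqrt{2B_t})$. Since $\rho_t\sqrt{2B_t}\le\varepsilon\rho_t^2/2+B_t/\varepsilon$, it follows that
$$1_{A_t}|d_t|\le\varepsilon1_{A_t}\sigma_{t-1}^2+\frac{\varepsilon}{\lambda_t^2}+\frac5\varepsilon B_t.\tag{2.4}$$

The martingale property gives
$$\mathbb E\sum_tB_t=\mathbb E\Big[\psi(\sigma_T)-\psi(\lambda_1\sigma_0)+\sum_{t<T}\big(\psi(\lambda_t\sigma_t)-\psi(\lambda_{t+1}\sigma_t)\big)\Big].$$
A term of the last sum is nonpositive if $\sigma_t\le0$. If $\sigma_t>0$, it equals
$$(\lambda_t-\lambda_{t+1})\sigma_t+\frac\theta2\sigma_t^2\le\frac{\theta\sigma_t}{\lambda_t}+\frac\theta2\sigma_t^2\le\theta\sigma_t^2+\frac{\theta}{2\lambda_t^2}.$$
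Therefore
$$\mathbb E\sum_tB_t\le\frac32+\log(1+\lambda_1)+\theta\,\mathbb E\sum_{t<T}(\sigma_t^+)^2+\frac\theta2\sum_t\lambda_t^{-2}.$$
Now sum (2.4), and use $5\theta/\varepsilon=\varepsilon$ and $\sum_t\lambda_t^{-2}\le1+(1+\log T)/\theta$. □

We prove Theorem 2.1 in a form that allows several reference strategies. This generality is needed in Section 3.2.

**Proposition 2.2.** *Let $\mathcal U\subseteq S^q$ be compact and convex, and let $M(u)=\sum_ku_kM_k$. Let $\mathbb R^q=W_0\oplus W_1\oplus\dots\oplus W_R$, with $R\ge1$ and associated projections $P_0,\dots,P_R$. Let $x^1,\dots,x^R\in S^n$ be distinct, put $x^0=0$, and define $X(u)=\sum_{h=0}^Rx^h(P_hu)^\top$. Suppose that, for some $c>0$,*
$$\min_{x\in S^n}\{x^\top M(u)y+c\|xu^\top-X(u)\|^2\}\le0\qquad\forall u\in\mathcal U,\ y\in S^m.\tag{2.5}$$
*Then $TV_T\le C\log(T+1)$.*

*Proof.* Fix $(u,y)$ and let $x$ be the minimizer in (2.5). Put
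$$\ell=-x^\top M(u)y\ \ge\ c\|xu^\top-X(u)\|^2,$$
and choose $r\in\{1,\dots,R\}$ so that $x^r$ is nearest to $x$. We first show that $\ell$ dominates all the charges arising from Lemma 2.2.

*Step 1: the projections.* Multiplying $xu^\top-X(u)$ on the right by $P_h^\top$ gives $(x-x^h)(P_hu)^\top$. Hence
$$\|x-x^h\|\,\|P_hu\|\lesssim\sqrt\ell\qquad(0\le h\le R).\tag{2.6}$$
For $h\ne r$, the distance $\|x-x^h\|$ is bounded below by a positive constant, so $\|P_hu\|\lesssim\sqrt\ell$. Consequently $\|P_ru-u\|\lesssim\sqrt\ell$. As $u\ge0$ and $\|u\|^2\ge1/q$, we obtain, for all $h$ and $k$,
$$\|x-x^r\|^2\lesssim\ell,\qquad \big((P_hu)_k^-\big)^2+1_{\{h\ne r\}}(P_hu)_k^2\lesssim\ell.\tag{2.7}$$

*Step 2: the columns.* Let $\varphi$ be the function minimized in (2.5). By strong convexity,
$$\varphi(x')\ge x^\top M(u)y+\frac cq\|x'-x\|^2\qquad\forall x'\in S^n.$$
Given $y'\in S^m$, apply (2.5) to $(u,y')$. For some $x'$, we get
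$$0\ge\varphi(x')+x'^\top M(u)(y'-y)\ge x^\top M(u)y'+(x'-x)^\top M(u)(y'-y)+\frac cq\|x'-x\|^2.$$
Thus $z=M(u)^\top x$ satisfies
$$z^\top y=-\ell,\qquad z^\top y'\le C\|y'-y\|^2\quad\forall y'\in S^m.\tag{2.8}$$

Both $z$ and $\ell$ are uniformly bounded, so the following choices of $y'$ lie in $S^m$ for a small fixed $\theta>0$. Taking $y'=y+\theta z_j^+(e_j-y)$ in (2.8) gives
$$(\theta-2C\theta^2)(z_j^+)^2\le\ell.$$
Taking $y'_j=y_j(1+\theta(z_j+\ell))$ for all $j$ gives
$$(\theta-C\theta^2)\sum_jy_j(z_j+\ell)^2\le\ell.$$
Hence $(z_j^+)^2+y_jz_j^2\lesssim\ell$ for every $j$.

Define the linear map $s(u)=\sum_hM(P_hu)^\top x^h$. By (2.6), $\|s(u)-z\|\lesssim\sqrt\ell$. Therefore
$$(s_j(u)^+)^2+y_js_j(u)^2\lesssim\ell\qquad\forall j.\tag{2.9}$$

*Step 3: summation.* Take a play, and let $x_t,\ell_t,r_t$ correspond to $(u_{t-1},y_t)$. They are $\mathcal F_{t-1}$-measurable, and
$$\pi_t\le-\ell_t+\mathbb E[x_t^\top M(\delta_t)e_{j_t}\mid\mathcal F_{t-1}].$$
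By the definition of $s$ and (2.7),
$$\begin{aligned}x_t^\top M(\delta_t)e_{j_t}&=s_{j_t}(\delta_t)+\sum_h(x_t-x^h)^\top M(P_h\delta_t)e_{j_t}\\&\le\sum_j1_{\{j_t=j\}}|s_j(\delta_t)|+C\sum_{h,k}1_{\{r_t\ne h\}}|(P_h\delta_t)_k|+C\sqrt{\ell_t}\,\|\delta_t\|.\end{aligned}$$

Apply Lemma 2.2 to each martingale $s_j(u_t)$ with $A_t=\{j_t=j\}$, and to each martingale $-(P_hu_t)_k$ with $A_t=\{r_t\ne h\}$. By (2.9) and (2.7), each resulting charge is at most $C\varepsilon\,\mathbb E\sum_t\ell_t$. For the remaining term, use $\sqrt{\ell_t}\|\delta_t\|\le\varepsilon\ell_t+\|\delta_t\|^2/\varepsilon$ and $\mathbb E\sum_t\|\delta_t\|^2\le\mathbb E\|u_T\|^2\le1$. Altogether,
$$\mathbb E\sum_t\pi_t\le-(1-C\varepsilon)\,\mathbb E\sum_t\ell_t+C_\varepsilon\log(T+1),$$
where $C$ does not depend on $\varepsilon$. Choose $\varepsilon\le1/C$ and apply Lemma 2.1. □

*Proof of Theorem 2.1.* A play with $u_t$ constantly equal to a worst scenario, and $y_t$ optimal in that scenario, shows that $V_T\ge\gamma$.

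For the upper bound, enclose $\mathcal U$ in a simplex and pass to barycentric coordinates. In these coordinates $M(u)-\gamma\mathbf1\mathbf1^\top$ is linear and $\|u\|\le1$. So (2.1) implies (2.5) with $R=1$, $W_0=\{0\}$ and $x^1=x^*$. The conclusion follows from Proposition 2.2. □

## 3 Classes of Generic Robust Minimax Theorems

In this section, we show that the preceding conditions hold almost everywhere, and then examine the sharpness of the rate. "Almost every" refers to Lebesgue measure. We use two standard facts.

**(F1)** If $\Theta$ is a Lipschitz map of a Euclidean space into itself, then, for almost every $\alpha$, it is differentiable with invertible derivative at every point of $\Theta^{-1}(\alpha)$. This follows from Rademacher's theorem and the area formula [7].

**(F2)** A semialgebraic function on an open semialgebraic set is $C^2$ outside a relatively closed semialgebraic null set. If it takes finitely many values, it is locally constant outside such a set [4].

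### 3.1 Arbitrary Convex Uncertainty

Here the uncertainty set is fixed and only the nominal matrix varies. The proof combines Minty's parametrization [15] with (F1), as in Mignot's differentiability theorem for monotone operators [14]. Related genericity arguments for semialgebraic optimization appear in [6].

**Theorem 3.1. (Generic Robust Minimax Theorem)** *Let $\mathcal U\subseteq\mathbb R^q$ be compact and convex, and fix $M_1,\dots,M_q$. For almost every $M_0$, condition (2.1) holds, and hence*
$$0\le V_T-\gamma\le C\,\frac{\log(T+1)}T\qquad\forall T\ge1.$$
*More precisely, for every $M_0$, this holds for the nominal matrix $M_0+a\mathbf1^\top+\mathbf1b^\top$ for almost every $(a,b)\in\mathbb R^n\times\mathbb R^m$.*

*Proof.* Let $\mathcal M=\{M(u):u\in\mathcal U\}$ and $L=\max_{M\in\mathcal M}\|M\|$. Define
$$\Lambda_{a,b}(x,y,M)=x^\top My+a^\top x+b^\top y,\qquad D(a,b)=\max_{y\in S^m,\,M\in\mathcal M}\ \min_{x\in S^n}\Lambda_{a,b}(x,y,M).$$
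Call $(x,y,M)$ *critical for $(a,b)$* if $x$ minimizes $\Lambda_{a,b}$, and each of $y$ and $M$ maximizes it, when the other two variables are held fixed.

*Step 1: a Lipschitz parametrization.* Fix a nonempty $J\subseteq\{1,\dots,m\}$. Let $(x,y,M)$ and $(x',y',M')$ be critical for $(a,b)$ and $(a',b')$, where $y$ and $y'$ both have support $J$. Put $\xi=x-x'$ and $\eta=y-y'$. Optimality in $x$ and in $y$ gives
$$(a-a')^\top\xi\le-\xi^\top(My-M'y'),\qquad (b-b')^\top\eta=-(x^\top M-x'^\top M')\eta.$$
The two right-hand sides add up to
$$-x^\top(M-M')y+x'^\top(M-M')y'-\xi^\top(M+M')\eta.$$
The first two terms are nonpositive, by optimality of $M$ and $M'$. Writing $p=(x,y)$ and $p'=(x',y')$, we obtain
$$(a-a')^\top\xi+(b-b')^\top\eta\le L\|p-p'\|^2.\tag{3.1}$$

Let $\Pi_J$ be the orthogonal projection onto
$$E_J=\mathbb R^n\times\{\eta\in\mathbb R^m:\mathbf1^\top\eta=0,\ \eta_j=0\text{ for }j\notin J\}.$$
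Put $\alpha=\Pi_J(a,b)$ and $w=(L+1)\Pi_Jp-\alpha$, and define $\alpha',w'$ likewise. Since $p-p'\in E_J$, (3.1) gives $\langle w-w',p-p'\rangle\ge\|p-p'\|^2$. Therefore
$$\|p-p'\|\le\|w-w'\|,\qquad\|\alpha-\alpha'\|\le(L+2)\|w-w'\|.\tag{3.2}$$
So $\alpha$ is a Lipschitz function of $w$. Extend it to a Lipschitz map $\Theta_J:E_J\to E_J$.

The function $D$ is also Lipschitz. Hence, for almost every $(a,b)$, it is differentiable at $(a,b)$, and $\Pi_J(a,b)$ has the property in (F1) for $\Theta_J$, for every $J$. Fix such a pair and put $x^*=\nabla_aD(a,b)$.

*Step 2: penalization.* For $c>0$, let
$$D_c=\max_{y\in S^m,\,M\in\mathcal M}\ \min_{x\in S^n}\{\Lambda_{a,b}(x,y,M)+c\|x-x^*\|^2\}\ \ge\ D(a,b).$$
Choose a maximizer $(y_c,M_c)$, with inner minimizer $x_c$, and put $d_c=x_c-x^*$. The inner minimizer is always unique. So the inner minimum is differentiable in $(y,M)$, with the gradient of $\Lambda_{a,b}$ at that minimizer. As $S^m$ and $\mathcal M$ are convex, the first-order conditions say that $(x_c,y_c,M_c)$ is critical for $(a+2cd_c,b)$. In particular,
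$$D(a+2cd_c,b)\ge\Lambda_{a+2cd_c,b}(x_c,y_c,M_c)=D_c+c\|d_c\|^2+2c\,d_c^\top x^*.\tag{3.3}$$
As $c\downarrow0$, the left-hand side is $D(a,b)+2c\,d_c^\top x^*+o(c)$. Thus $d_c\to0$, and so $x^*\in S^n$.

*Step 3: the penalty vanishes.* Pass to a sequence $c\downarrow0$ along which $y_c$ converges and has a fixed support $J$. The corresponding points $w_c$ converge to some $\bar w$ with $\Theta_J(\bar w)=\Pi_J(a,b)$. The derivative of $\Theta_J$ at $\bar w$ is therefore invertible. Using this, and passing to the limit in the primed variables of (3.2), we find that, for small $c$ in the sequence,
$$\|d_c\|\le\|w_c-\bar w\|\le C\|\Theta_J(w_c)-\Theta_J(\bar w)\|=2Cc\|d_c\|.$$
Hence $d_c=0$ for some $c>0$. Then (3.3) gives $D_c\le D(a,b)$, which is (2.1) for the perturbed game. Theorem 2.1 yields the second assertion.

Finally, let $\mathcal N$ be the set of nominal matrices for which (2.1) fails. It is Borel, since its complement is a countable union of closed sets. We have shown that $\{(a,b):M_0+a\mathbf1^\top+\mathbf1b^\top\in\mathcal N\}$ is null for every $M_0$. Fubini's theorem and translation invariance imply that $\mathcal N$ is null. □

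**Remark 3.1.** The exceptional set can be nonempty. Zamir's game [18], transposed to our convention, is
$$M(u)=(1-u)\begin{pmatrix}3&-3\\-1&1\end{pmatrix}+u\begin{pmatrix}2&-2\\-2&2\end{pmatrix},\qquad u\in[0,1].$$
Here $\gamma=0$ and $V_T$ has order $1/\sqrt T$. Convexity is also needed. Replacing $[0,1]$ by $\{0,1\}$ in (1.1) leaves $V_T\ge1/4$ unchanged but reduces $\gamma$ to zero. This gap persists for nearby nominal matrices.

### 3.2 Scenario Uncertainty with a Known Prior

Next, let one of the matrices $M_1,\dots,M_q$ be drawn from a prior $p\in S^q$ and disclosed only to Player II. The value of the repeated game is
$$v_T(p)=\min_{(x_t)}\sum_{k=1}^qp_k\max_{j_1,\dots,j_T}\frac1T\sum_{t=1}^Tx_t^\top M_ke_{j_t}.$$
Put $M(u)=\sum_ku_kM_k$ and $\mathcal U=S^q$, so that $v_T(p)\le V_T$. The Aumann–Maschler theorem [1] states that
$$0\le v_T(p)-\operatorname{cav}f(p)\le C/\sqrt T,$$
where $\operatorname{cav}f$ is the least concave majorant of $f$ on $S^q$.

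Theorem 3.1 does not apply here. Even for a generic game, a supporting hyperplane of $\operatorname{cav}f$ may touch $f$ in several separate places.

**Theorem 3.2. (Generic Aumann–Maschler Theorem)** *Fix $n,m,q$ and $p\in S^q$. For almost every $(M_1,\dots,M_q)$, there is a constant $C$ such that*
$$0\le v_T(p)-\operatorname{cav}f(p)\le C\,\frac{\log(T+1)}T\qquad\forall T\ge1.$$

*Proof.* After deleting states of probability zero, we may assume that $p>0$.

*Step 1: the generic set.* For $\mathbf M=(M_1,\dots,M_q)$ and $p'\in\mathbb R^q_+$, let
$$G(\mathbf M,p')=\max\Big\{\sum_{i=1}^{q+1}\operatorname{val}M(u^i):u^i\in\mathbb R^q_+,\ \sum_iu^i=p'\Big\}.$$
By Carathéodory's theorem, $G(\mathbf M,\cdot)$ is the positively homogeneous extension of $\operatorname{cav}f$. It is therefore concave and superadditive. Moreover, $G$ is semialgebraic.

Call a pair $(\mathbf M,p')$ with $p'>0$ *regular* if, near it, $G$ is $C^2$ and its Hessian in $p'$ has constant rank. By (F2), almost every pair is regular. Both $G$ and regularity are preserved by the substitutions $(M_k,p'_k)\mapsto(t_kM_k,p'_k/t_k)$ with $t_k>0$. Fubini's theorem therefore shows that $(\mathbf M,p)$ is regular for our given $p$ and almost every $\mathbf M$. Fix such an $\mathbf M$.

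Subtracting a constant from each $M_k$ changes $v_T(p)$ and $\operatorname{cav}f(p)$ equally and preserves regularity. We may thus assume that $\nabla_pG(\mathbf M,p)=0$. By homogeneity and concavity, $G(\mathbf M,p)=0$ and $G(\mathbf M,\cdot)\le0$. It now suffices to prove $TV_T\le C\log(T+1)$. We do so by verifying the hypotheses of Proposition 2.2.

*Step 2: the contact cone.* For $A\in\mathbb R^{n\times q}$, write $G_A(p')$ for the value of $G$ when $M(u)$ is replaced by $M(u)+Au\mathbf1^\top$. Let
$$F=\{p'\ge0:G_0(p')=0\},\qquad W=\operatorname{span}F,$$
and let $P_0$ be the orthogonal projection onto $W_0=W^\perp$. The convex cone $F$ is generated by the *contact points*, namely the $u\in S^q$ with $f(u)=0$.

Near $p$, the cone $F$ is the zero set of $\nabla G_0$. By the constant rank theorem, it is a manifold there, with tangent space $\ker\nabla^2G_0(p)$ at $p$. Since $F$ is convex, this manifold has dimension $\dim W$. So $F$ coincides with $W$ near $p$, and $\nabla^2G_0(p)$ is negative definite on $W_0$. Taylor expansion about $p'-P_0p'$ gives $c_0>0$ such that
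$$G_0(p')\le-c_0\|P_0p'\|^2\qquad\text{for }p'\text{ near }p.\tag{3.4}$$

Let $Y(p')$ be the gradient of $A\mapsto G_A(p')$ at $A=0$. For $p'\in W$ near $p$ and any $A$, the function
$$\langle A,Y(p')\rangle=\lim_{\tau\downarrow0}G_{\tau A}(p')/\tau$$
is concave in $p'$. Applying this to $A$ and $-A$ shows that $Y$ is affine there. By homogeneity, it agrees there with a linear map $X:W\to\mathbb R^{n\times q}$. Extend $X$ linearly by zero on $W_0$. As $Y$ is $C^1$, we have $\|Y(p')-X(p')\|\lesssim\|P_0p'\|$ near $p$.

*Step 3: the proximal inequality.* For small $A$ and $p'$ near $p$, Taylor's theorem and (3.4) give
$$\begin{aligned}G_A(p')&\le-c_0\|P_0p'\|^2+\langle A,X(p')\rangle+C\|A\|\|P_0p'\|+C\|A\|^2\\&\le\langle A,X(p')\rangle+C\|A\|^2.\end{aligned}$$
Also, $G_A(p)\ge\langle A,X(p)\rangle-C\|A\|^2$. Fix a small $\lambda>0$. Superadditivity yields, for every $u\in S^q$,
$$\operatorname{val}(M(u)+Au\mathbf1^\top)\le\frac{G_A(p+\lambda u)-G_A(p)}\lambda\le\langle A,X(u)\rangle+C\|A\|^2.$$
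The left-hand side grows at most linearly in $A$. After enlarging $C$, it is therefore bounded by the right-hand side for all $A$. So, for every $y\in S^m$,
$$\sup_A\min_{x\in S^n}\{x^\top M(u)y+\langle A,xu^\top-X(u)\rangle-C\|A\|^2\}\le0.$$
Ky Fan's theorem now gives (2.5), with $c=1/(4C)$.

*Step 4: the form of $X$.* Let $u$ be a contact point and let $y$ be optimal in $M(u)$. Then $x^\top M(u)y\ge0$ for every $x\in S^n$, so (2.5) forces $X(u)=xu^\top$ for some $x\in S^n$. Thus $u$ is a common eigenvector of the $n$ linear maps $v\mapsto X(v)^\top e_i$, with eigenvalue vector $x$.

Distinct joint eigenspaces are linearly independent, and the contact points span $W$. Hence $W=W_1\oplus\dots\oplus W_R$, with $X(v)=x^hv^\top$ on $W_h$ for distinct $x^1,\dots,x^R\in S^n$. Proposition 2.2 applies. □

### 3.3 Ellipsoidal Uncertainty

Curvature of the uncertainty set can remove the logarithm. A related benefit of curved constraint sets is known in online linear prediction [10].

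**Theorem 3.3. (Robust Minimax Theorem for Ellipsoids)** *Let $\mathcal U\subseteq\mathbb R^{n\times m}$ be a full-dimensional ellipsoid, and let $M(u)=M_0+u$. For almost every $M_0$, there is a constant $C$ such that $0\le V_T-\gamma\le C/T$ for all $T\ge1$.*

*Proof.* The function $\Gamma(N)=\max_{u\in\mathcal U}\operatorname{val}(N+u)$ is Lipschitz and semialgebraic. By (F2), for almost every $M_0$ there are a matrix $Q$ and a constant $C$ with
$$\Gamma(M_0+N)\le\gamma+\langle Q,N\rangle+C\|N\|^2\qquad\forall N.$$
We have $Q\ne0$, since $\Gamma(M_0+\tau\mathbf1\mathbf1^\top)=\gamma+\tau$. Let $u^*$ maximize $\langle Q,\cdot\rangle$ on $\mathcal U$. Since $\mathcal U$ is an ellipsoid, there is $c>0$ with
$$h(u):=\langle Q,u^*-u\rangle\ge c\|u-u^*\|^2\qquad\forall u\in\mathcal U.$$
For $\theta\in(0,1)$, the point $(1-\theta)u+\theta u^*$ lies in $\mathcal U$. So, for a small fixed $\theta$,
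$$f(u)\le\Gamma(M_0+\theta(u-u^*))\le\gamma-\theta h(u)+C\theta^2\|u-u^*\|^2\le\gamma-\frac\theta2h(u).$$

Take a play and put $S=(\mathbb E\|u_T-u^*\|^2)^{1/2}$, so that $\sum_t\mathbb E\|\delta_t\|^2\le S^2$. As $h$ is affine, $\mathbb Eh(u_{t-1})=\mathbb Eh(u_T)\ge cS^2$. Moreover, $\pi_t\le f(u_{t-1})+\mathbb E[\|\delta_t\|\mid\mathcal F_{t-1}]$. Therefore
$$\mathbb E\sum_t\pi_t-T\gamma\le-\frac{\theta c}2TS^2+\sqrt T\,S\le\frac1{2\theta c}.$$
The conclusion follows from Lemma 2.1. □

### 3.4 An Interior Worst Scenario

Finally, we compute the coefficient of the logarithm in the nondegenerate interior case. We use the following fact from [5]. If both players have unique optimal strategies in a matrix game, then they also do in all nearby games, with the same supports, and the value is a smooth rational function there.

**Theorem 3.4. (Exact Logarithmic Gap)** *Let $\mathcal U$ be compact and convex and let $M(\cdot)$ be affine. Assume that*

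(i) *$f$ has a unique maximizer $u^*$ on $\mathcal U$, which lies in the interior of $\mathcal U$;*

(ii) *the game $M(u^*)$ has unique optimal strategies $x^*$ and $y^*$;*

(iii) *$H=-\nabla^2f(u^*)$ is positive definite.*

*Define*
$$g_j=(x^{*\top}M_ke_j)_{k=1}^q,\qquad\kappa=\frac12\sum_{j=1}^my_j^*\,g_j^\top H^{-1}g_j.$$
*Then $\kappa>0$ and*
$$V_T=\gamma+\kappa\,\frac{\log T}T+O\Big(\frac1T\Big).$$

*Proof.* After an affine change of parameters and subtraction of a constant, assume that $u^*=0$, $H=I$ and $\gamma=0$. For small $u$, the optimal strategies of $M(u)$ have the supports of $x^*$ and $y^*$. Writing $y(u)$ for that of Player II, we get
$$f(u)=x^{*\top}M(u)y(u)=\sum_jy_j(u)\,g_j^\top u.$$
Hence $\sum_jy_j^*g_j=\nabla f(0)=0$. If $\kappa$ were zero, then $f$ would vanish near zero, contrary to (iii).

By (ii) and polyhedrality, there is $c>0$ such that, on the simplices,
$$\min_i(M_0y)_i\le-c\|y-y^*\|,\qquad\max_j(M_0^\top x)_j\ge c\|x-x^*\|.\tag{3.5}$$
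It follows that optimal strategies $x,y$ of any matrix $N$ satisfy
$$\|x-x^*\|+\|y-y^*\|\lesssim\|N-M_0\|.\tag{3.6}$$

*Upper bound.* By (i) and $f(u)=-\|u\|^2/2+O(\|u\|^3)$, a sufficiently large $K$ satisfies
$$-f(u)\ge\frac{\|u\|^2}{2+K\|u\|}\ge\frac{\omega(K\|u\|)}{K^2}=:\Phi(u)\qquad\forall u\in\mathcal U.$$
We claim that for each $(u,y)$ there is $x\in S^n$ such that
$$\ell:=-x^\top M(u)y\ge\Phi(u),\qquad\|u\|+\|x-x^*\|+\|y-y^*\|\lesssim\sqrt\ell.\tag{3.7}$$
Let $x(u)$ be optimal in $M(u)$, and fix a large $C_1$. If $\|y-y^*\|\le C_1\|u\|$, take $x=x(u)$. Otherwise, (3.5) provides a row $i$ with $(M(u)y)_i\le f(u)-c\|y-y^*\|/2$. In that case take $x=(1-\theta)x(u)+\theta e_i$ with $\theta=\|y-y^*\|/2$, which gives $\ell\ge-f(u)+c\|y-y^*\|^2/4$. In both cases, (3.7) follows from (3.6).

Take a play, and let $x_t,\ell_t$ be given by (3.7) at $(u_{t-1},y_t)$. Put
$$z_t=(x_t^\top M_ke_{j_t})_{k=1}^q,\qquad\rho_t=1+K\|u_{t-1}\|,$$
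$$B_t=\Phi(u_t)-\Phi(u_{t-1})-\nabla\Phi(u_{t-1})^\top\delta_t.$$
Since $\nabla^2\Phi(u)\succeq(1+K\|u\|)^{-2}I$, we have $B_t\ge K^{-2}\omega(K\|\delta_t\|/\rho_t)$.

Write $\tau=T-t$, and set
$$\varepsilon_t=(\tau+1)^{-1/2},\qquad w_t=\sum_{s=t+1}^T(1-\varepsilon_s)=\tau-O(\sqrt\tau).$$
Using $\ell_s\ge\varepsilon_s\ell_s+(1-\varepsilon_s)\Phi(u_{s-1})$ and $\mathbb E\Phi(u_{s-1})\ge\sum_{t<s}\mathbb EB_t$, we obtain
$$\mathbb E\sum_t\pi_t\le\mathbb E\sum_t\big[z_t^\top\delta_t-w_tB_t-\varepsilon_t\ell_t\big].\tag{3.8}$$

For $0\le s\le1/2$, we have $\sup_{r\ge0}\{sr-\omega(r)\}=-s-\log(1-s)=s^2/2+O(s^3)$. Thus, when $\tau$ exceeds a fixed constant,
$$z_t^\top\delta_t-w_tB_t\le\frac{\rho_t^2\|z_t\|^2}{2w_t}+\frac C{w_t^2}.$$
By (3.7), $\mathbb E[\rho_t^2\|z_t\|^2\mid\mathcal F_{t-1}]\le2\kappa+C\sqrt{\ell_t}$. So the corresponding term of (3.8) has conditional expectation at most
$$\frac\kappa{w_t}+\frac{C\sqrt{\ell_t}}{w_t}-\varepsilon_t\ell_t+\frac C{w_t^2}\le\frac\kappa\tau+C\tau^{-3/2}.$$
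The remaining terms are bounded in number and bounded above. Lemma 2.1 gives $TV_T\le\kappa\log T+C$.

*Lower bound.* Define a matrix $N$ by $Ne_j=\sum_k(g_j)_kM_ke_j$, so that $x^{*\top}Ny^*=2\kappa$. Choose $r>0$ such that $\mathcal U$ contains the ball of radius $2r$ about zero. Fix an integer $\tau_0\ge2\max_j\|g_j\|/r$, and now write $\tau=T-t+\tau_0$.

Construct a play from $u_0=0$ as follows. If $\|u_{t-1}\|\le r$, draw $j_t$ from a strategy $y_t$ that is optimal in $M(u_{t-1})+N/\tau$, and put
$$\delta_t=\frac{g_{j_t}-\bar g_t}\tau,\qquad\bar g_t=\sum_j(y_t)_jg_j.$$
Otherwise, use an optimal strategy of $M(u_{t-1})$ and put $\delta_t=0$. This defines a martingale in $\mathcal U$.

Let $\beta_t=\|u_{t-1}\|+1/\tau$. In the first case, (3.6) gives $\|y_t-y^*\|+\|\bar g_t\|\lesssim\beta_t$. Hence
$$\pi_t\ge\operatorname{val}(M(u_{t-1})+N/\tau)-C\beta_t/\tau.$$
Let $x'$ be optimal in $M(u_{t-1})+N/\tau$ and let $y'$ be optimal in $M(u_{t-1})$. The value above is at least $f(u_{t-1})+x'^\top Ny'/\tau$. By (3.6),
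$$\pi_t\ge-\frac12\|u_{t-1}\|^2-C\|u_{t-1}\|^3+\frac{2\kappa-C\beta_t}\tau.\tag{3.9}$$
For large $C$, this also holds in the second case, where $\pi_t=f(u_{t-1})$ and $\beta_t\ge r$.

Since $\|\delta_t\|\lesssim1/\tau$, Azuma's inequality gives $\mathbb E\|u_{t-1}\|^3\lesssim\tau^{-3/2}$ and $\mathbb E\beta_t\lesssim\tau^{-1/2}$. It follows that $\mathbb E\|\delta_t\|^2\le2\kappa\tau^{-2}+C\tau^{-5/2}$. Summing over the earlier rounds yields
$$\mathbb E\|u_{t-1}\|^2\le2\kappa/\tau+C\tau^{-3/2}.$$
So (3.9) gives $\mathbb E\pi_t\ge\kappa/\tau-C\tau^{-3/2}$. By Lemma 2.1, $TV_T\ge\kappa\log T-C$. □

**Example 3.1.** Let $\mathcal U=[0,1]$ and $M_1=\operatorname{diag}(-1,1)$, as in [11, Example 2.1], and take $M_0=\operatorname{diag}(1,0)$. This is the classical game (1.1), whose logarithmic order is known [13, 18]. Here
$$f(u)=u(1-u),\qquad H=2,\qquad x^*=y^*=(\tfrac12,\tfrac12),\qquad(g_1,g_2)=(-\tfrac12,\tfrac12).$$
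Theorem 3.4 gives
$$V_T=\frac14+\frac{\log T}{16\,T}+O\Big(\frac1T\Big).$$
Conditions (i)–(iii) persist under small changes of $M_0$. The gap therefore has exact order $\log T/T$ on an open set of nominal matrices, and the rate in Theorem 3.1 cannot be improved.
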